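\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Spp}{\mathcal{S}^d_{++}}
\newcommand{\jp}{\mathsf{j}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\title{SGD for Variational Inference without a Minimizer:\\ Implicit Bias toward John and Lewis Ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

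\begin{document}
\maketitle

\begin{abstract}
Convergence guarantees for Black-Box Variational Inference (BBVI) require the negative Evidence Lower Bound (ELBO) to have a minimizer, or at least a finite infimum. Both fail for flat-prior logistic regression on separable data, where the negative log-density stays bounded on a cone. We determine what minibatch projected SGD computes in this case, for elliptic location-scale families. The location diverges and its direction converges almost surely, for all bounded non-summable step sizes and all batch sizes. The limit is in general not the maximum-margin classifier, and it is selected by the tail of the base distribution. For every log-concave base with unbounded support, it is the center of the largest ellipsoid that lies in the cone and is centered on the unit sphere. Student-$t$ bases lead to Lewis ellipsoids, and for bounded bases the limit depends on the preconditioner. We also give a necessary and sufficient condition on the batch sizes for the rescaled scale matrix to converge. With constant step and batch size, a Student-$t$ base meets it exactly when it has more than three degrees of freedom. The convergence theorems hold for general convex potentials that grow linearly away from a cone. For log-concave bases, the limit of the location is also obtained under quadratic growth, where the gradient variance is unbounded.
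\end{abstract}

\section{Introduction}

Variational inference replaces a posterior density proportional to $e^{-f}$ by the best member of a tractable family. For a location-scale family with base distribution $p$, this amounts to solving
\begin{equation}\label{eq:P}\tag{P}
\min_{\mu\in\R^d,\ \Sigma\in\Spp}\ \cL(\mu,\Sigma):=\cF(\mu,\Sigma)-\log|\Sigma|,\qquad \cF(\mu,\Sigma):=\E_{z\sim p}[f(\mu+\Sigma z)].
\end{equation}
BBVI runs Stochastic Gradient Descent (SGD) on $\cL$ \cite{ranganath,titsias}. Its guarantees for convex $f$ measure progress against a solution of \eqref{eq:P} \cite{domke23,kim23,kim26,vaidyan}. Labarri\`ere, Molinari, Villa and Rosasco \cite{source} showed that a solution exists for log-concave elliptic bases when $f(x)\ge c_1\|x\|^r-c_2$. They then analyzed Minibatch Projected SGD (MPSGD) with preconditioning and dynamic batching.

We ask what their algorithm does when this growth condition fails. The question arises in their own main experiment, a logistic regression with $M=300$ random labels in dimension $d=200$. By Cover's formula \cite{cover}, such data are linearly separable with probability $\Prob(\mathrm{Bin}(299,\frac12)\le199)>1-10^{-7}$. The negative log-likelihood is then bounded on a cone with nonempty interior, and a minimizer exists only because of the Gaussian prior. With a flat prior the posterior is improper and $\inf\cL=-\infty$. The algorithm still runs, and its location still defines a classifier.

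For point estimates, gradient descent converges in direction to the maximum-margin classifier \cite{soudry,nacson}. That classifier has also been obtained for Gaussian variational training without the entropy term \cite{wenger}. We show that the ELBO behaves differently.
\begin{itemize}[leftmargin=*]
\item We identify the almost sure limiting direction of MPSGD through an explicit convex program. The same program describes the solution of \eqref{eq:P} under a Gaussian prior whose variance tends to infinity. Table \ref{tab} summarizes the outcome.
\item We characterize the step and batch schedules for which the rescaled scale matrix converges. All admissible schedules work for log-concave bases. For power tails, the criterion is the convergence of one explicit series.
\item We show that the limit for Gaussian and Laplace bases gives every example at least $1/d$ of the best margin that any consistent classifier gives it. No rule guarantees a larger fraction, and the maximum-margin classifier guarantees no positive fraction.
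\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Base & Limit of $\mu^k/\|\mu^k\|$ & Order of $\Sigma^k$ & Depends on preconditioner\\
\midrule
Uniform on a ball & weighted John point & $\sqrt{t_k}$ & yes\\
Gaussian & John point & $\sqrt{t_k/\log t_k}$ & no\\
Laplace & John point & $\sqrt{t_k}/\log t_k$ & no\\
Student-$t$, $\nu>2$ & center of a Lewis ellipsoid & $t_k^{(\nu-1)/(2\nu)}$, under \eqref{eq:series} & no\\
\bottomrule
\end{tabular}
\caption{MPSGD for flat-prior logistic regression on separable data that span $\R^d$. Here $t_k$ is the sum of the first $k$ step sizes. In every row $\|\mu^k\|$ has order $\sqrt{t_k}$.}\label{tab}
\end{table}

Section \ref{sec:back} introduces the setting and the limit problem (Theorem \ref{thm:static}). Section \ref{sec:logit} treats logistic regression (Theorem \ref{thm:logit}). Section \ref{sec:general} states the general convergence results (Theorems \ref{thm:main} and \ref{thm:smooth}), and Section \ref{sec:concl} lists what remains open. Earlier work is discussed in Appendix \ref{app:related}, and all proofs are in Appendix \ref{app:proofs}.

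\paragraph{Notation.} We write $\Spp$ for the symmetric positive definite matrices, and $|A|$, $\|A\|_F$, $\sigma_{\min}(A)$ for the determinant, Frobenius norm and least eigenvalue. The closed unit ball is $B$, and $s_-=\max(-s,0)$. The dual of a cone $C$ is $C^*=\{a:\ip ax\ge0\ \forall x\in C\}$. A closed convex cone is \emph{proper} if it has nonempty interior and contains no line.

\section{Background on Variational Inference with an Improper Posterior}\label{sec:back}

\subsection{Elliptic families and growth away from a cone}

Throughout, $p$ is a rotation-invariant density with $\E_{z\sim p}[zz^T]=I_d$. Let $T(s)=\Prob(\|z\|>s)$, and let $\rho_\infty\in(0,\infty]$ be the radius of the support of $p$. In the growth condition of \cite{source}, we replace the distance to the origin by the distance to a cone and add a matching upper bound.

\begin{definition}
Let $r\ge1$. A function $f$ has \textbf{$r$-growth away from $C$} if there are $c_1,c_2,c_3>0$ with
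\[c_1\dist(x,C)^r-c_2\le f(x)\le c_3\dist(x,C)^r+c_2\qquad\text{for all }x\in\R^d.\]
\end{definition}

\begin{assumption}\label{ass}
The function $f$ is convex, differentiable, and has $r$-growth away from a proper cone $C$. Moreover, one of the following holds.
\begin{itemize}[leftmargin=3em]
\item[(LC)] The density $p$ is log-concave.
\item[(PT)] The density $p$ is bounded, $T(s)\sim c_ps^{-\nu}$ as $s\to\infty$ for some $c_p>0$ and $\nu>2$, and $r=1$.
\end{itemize}
\end{assumption}

Gaussian, Laplace and uniform bases satisfy (LC). The power-tail case (PT) contains the Student-$t$ bases of finite variance. When the location has size $R$, the scale matrix will have size $S(R):=R/\rho(R)$, where
\begin{equation}\label{eq:rho}
\rho(R):=\begin{cases}\rho_\infty&\text{under (LC) with }\rho_\infty<\infty,\\ T^{-1}(R^{-r})&\text{under (LC) with }\rho_\infty=\infty,\\ (c_pR)^{1/\nu}&\text{under (PT).}\end{cases}
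\end{equation}

\subsection{Gradient estimation and algorithm}

Write $\theta=(\mu,\Sigma)$, fix $L>0$, and let $\Theta_L=\{\theta:\Sigma\in\Spp,\ \sigma_{\min}(\Sigma)\ge L^{-1/2}\}$. The reparameterization estimate of $\nabla\cL(\theta)$ is
\[g(z;\theta)=\Big(\nabla f(x),\ \tfrac12\big(\nabla f(x)z^T+z\nabla f(x)^T\big)-\Sigma^{-1}\Big),\qquad x=\mu+\Sigma z.\]
Starting from a fixed $\theta^0\in\Theta_L$, the algorithm of \cite{source} is
\begin{equation}\label{eq:alg}\tag{MPSGD}
\theta^{k+1}=\mathcal P_{\Theta_L}\big(\theta^k-\gamma_k\Lambda g^k\big),\qquad g^k=\frac1{N_k}\sum_{j=1}^{N_k}g(z_{k,j};\theta^k),
\end{equation}
with independent $z_{k,j}\sim p$. The Euclidean projection $\mathcal P_{\Theta_L}$ leaves $\mu$ unchanged and raises the eigenvalues of $\Sigma$ to at least $L^{-1/2}$. It discards antisymmetric parts, so symmetrizing $g$ does not change the iterates.

The preconditioner is $\Lambda(\mu,\Sigma)=(\mu,\lambda\Sigma)$ with $\lambda>0$; the weight on the location is absorbed in $\gamma_k$. We set $\|\theta\|_*^2=\|\mu\|^2+\lambda^{-1}\|\Sigma\|_F^2$, with inner product $\ip\cdot\cdot_*$. The map $\mathcal P_{\Theta_L}$ is also the projection for this norm.

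A deterministic schedule $(\gamma_k,N_k)$ is \textbf{admissible} if the $\gamma_k$ are positive and bounded and $\sum_k\gamma_k=\infty$. The integers $N_k\ge1$ are arbitrary. We put
\[t_k=\sum_{j<k}\gamma_j,\qquad R_k=\sqrt{2t_k},\qquad S_k=S(R_k).\]

\subsection{The limit problem}

Let $\beta=1/(\lambda\rho_\infty^2)$, which is zero for bases with unbounded support. Consider
\begin{equation}\label{eq:limit}\tag{P$_\infty$}
\min_{m\in\R^d,\ A\in\Spp}\ J(m,A):=\frac12\|m\|^2+\frac\beta2\|A\|_F^2+\Psi(m,A)-\log|A|.
\end{equation}
Under (LC), $\Psi(m,A)$ is $0$ if the ellipsoid $m+AB$ lies in $C$, and $+\infty$ otherwise. Under (PT),
\[\Psi(m,A)=\int f_\infty(m+Ay)\,\Pi(dy),\qquad f_\infty(x)=\lim_{R\to\infty}\frac{f(Rx)}R,\]
where $\Pi$ is the rotation-invariant measure on $\R^d\setminus\{0\}$ with $\Pi(\|y\|>s)=s^{-\nu}$.

\begin{theorem}\label{thm:static}
Under Assumption \ref{ass}, problem \eqref{eq:limit} has a unique solution $(\hat m,\hat A)$, and $\hat m\in\inte C$. For large $R$, the function $\cL+\frac1{2R^2}\|\cdot\|_*^2$ has a unique minimizer $\theta_R=(\mu_R,\Sigma_R)$ on $\R^d\times\Spp$. As $R\to\infty$,
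\[\frac{\mu_R}R\to\hat m,\qquad\frac{\Sigma_R}{S(R)}\to\hat A,\qquad \cL(\theta_R)+d\log S(R)\to\Psi(\hat m,\hat A)-\log|\hat A|.\]
\end{theorem}

The proof is in Appendix \ref{app:static}. In particular $\inf\cL=-\infty$. Since $\E\|\mu+\Sigma z\|^2=\|\mu\|^2+\|\Sigma\|_F^2$, for $\lambda=1$ the point $\theta_R$ is the variational solution under the prior $\mathcal N(0,R^2I_d)$.

Under (LC), problem \eqref{eq:limit} depends on $f$ only through $C$. Its feasible pairs are stable under dilation. Optimizing over dilations shows that $\|\hat m\|^2+\beta\|\hat A\|_F^2=d$, and that $(\hat m,\hat A)/\sqrt d$ is the unique solution of the following problem.

\begin{definition}
Let $\beta\ge0$. Among the ellipsoids $m+AB\subset C$ with $\|m\|^2+\beta\|A\|_F^2\le1$, take the one of largest volume and set $\jp_\beta=m/\|m\|$. We call $\jp_0$ the \textbf{John point} of $C$, and $\jp_\beta$ a \textbf{weighted John point}.
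\end{definition}

\section{Guarantees for Logistic Regression on Separable Data}\label{sec:logit}

For nonzero features $u_i$ and labels $y_i\in\{0,1\}$, put $a_i=(2y_i-1)u_i$. With a flat prior,
\begin{equation}\label{eq:logit}
f(x)=\sum_{i=1}^M\log\big(1+e^{-\ip{a_i}x}\big),\qquad C=\{x:\ip{a_i}x\ge0\text{ for all }i\}.
\end{equation}
The cone $C$ of consistent classifiers is proper exactly when the data are strictly separable and span $\R^d$. The next result specializes Theorem \ref{thm:main} below. It is proved, with the two propositions that follow it, in Appendix \ref{app:logit}.

\begin{theorem}\label{thm:logit}
Let $f$ be given by \eqref{eq:logit} with $C$ proper. Run \eqref{eq:alg} with any admissible schedule. The following hold almost surely.
\begin{enumerate}[leftmargin=*]
\item If $p$ is log-concave with unbounded support, then $\mu^k/\sqrt{2dt_k}\to\jp_0$.
\item If $p$ is log-concave with bounded support, then $\mu^k/\|\mu^k\|\to\jp_\beta$, where $\beta=1/(\lambda\rho_\infty^2)$.
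\item If $p$ satisfies (PT), then $\mu^k/\sqrt{2t_k}\to\hat m$ and $\|\hat m\|^2=d(1-1/\nu)$. Here $(\hat m,\hat A)$ minimizes
\begin{equation}\label{eq:lewis}
\frac12\|m\|^2+b_\nu\sum_{i=1}^M\frac{\|Aa_i\|^\nu}{\ip{a_i}m^{\nu-1}}-\log|A|
\end{equation}
over $\inte C\times\Spp$, with $b_\nu=\int(1+y_1)_-\,\Pi(dy)\in(0,\infty)$.
\end{enumerate}
\end{theorem}

For fixed $m$, the minimization of \eqref{eq:lewis} over $A$ is, up to scaling, the program that defines the $\ell_\nu$ Lewis ellipsoid of the vectors $a_i/\ip{a_i}m^{1-1/\nu}$ \cite{lewis,cohenpeng}. Every example enters this program, including those whose constraint is redundant in $C$.

We next compare these limits with margin maximization. Let $\jp_\infty$ be the direction of the shortest $m$ with $m+B\subset C$. When all $a_i$ have unit norm, $\jp_\infty$ is the maximum-margin classifier.

\begin{proposition}\label{prop:geom}
\begin{enumerate}[leftmargin=*]
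\item For every proper cone $C$ and every $a\in C^*$,
\begin{equation}\label{eq:margin}
\ip a{\jp_0}\ge\frac1d\max\{\ip ax:x\in C,\ \|x\|=1\}.
\end{equation}
\item No rule that picks a unit vector in each polyhedral proper cone satisfies \eqref{eq:margin} with a constant larger than $1/d$.
\item Already for $d=3$, the rule $\jp_\infty$ satisfies \eqref{eq:margin} with no positive constant.
\item For every proper cone, $\jp_\beta\to\jp_\infty$ as $\beta\to\infty$.
\end{enumerate}
\end{proposition}

\begin{remark}
For a bounded base, preconditioning changes the classifier, and $\jp_\infty$ is recovered as $\lambda\to0$. The uniform base has $\rho_\infty^2=d+2$. The two preconditioners compared in \cite{source} therefore give $\beta=1/(d+2)$ and, for large $d$, $\beta\approx2$.
\end{remark}

With fewer examples than parameters, $C$ contains lines. For independent features the limit then has a simple form, which is the same for light and heavy tails.

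\begin{proposition}\label{prop:over}
Let $f$ be given by \eqref{eq:logit} with $a_1,\dots,a_M$ linearly independent, $1\le M\le d$. Let $p$ have unbounded support and satisfy (LC) or (PT). For any admissible schedule, $\mu^k/\|\mu^k\|$ converges almost surely to the unit vector $x\in C$ that maximizes the product of the margins $\prod_i\ip{a_i}x$.
\end{proposition}

\section{Convergence of Minibatch Projected SGD without a Minimizer}\label{sec:general}

\subsection{Linear growth and a sharp condition on dynamic batching}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold with $r=1$, and run \eqref{eq:alg} with an admissible schedule.
\begin{enumerate}[leftmargin=*]
\item Almost surely, $\mu^k/R_k\to\hat m$.
\item Under (LC), $\Sigma^k/S_k\to\hat A$ almost surely.
\item Under (PT), $\Sigma^k/S_k\to\hat A$ almost surely if
\begin{equation}\label{eq:series}
\sum_{k\ge1}\frac{\gamma_k^\nu}{(N_k\sqrt{t_k})^{\nu-1}}<\infty.
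\end{equation}
If this series diverges, then almost surely $\Sigma^k/S_k$ has no limit.
\end{enumerate}
\end{theorem}

The proof occupies Appendices \ref{app:noise}--\ref{app:scale}. The step size need not decay, because samples leave the cone more and more rarely and the gradient noise fades. When \eqref{eq:series} fails, single extreme samples keep destroying the shape of $\Sigma^k$. They are too small to affect the direction of $\mu^k$.

\begin{remark}
For a constant step size and $N_k\asymp k^s$ with $s\ge0$, condition \eqref{eq:series} reads $s>\frac{3-\nu}{2(\nu-1)}$. A constant batch size is therefore enough exactly when $\nu>3$. For $2<\nu\le3$ and a constant step size, unbounded batches are necessary. The condition $\sum_k\gamma_k^2/N_k<\infty$ of \cite{source} always implies \eqref{eq:series}.
\end{remark}

\subsection{Smooth potentials with unbounded variance}

For probit regression on separable data that span $\R^d$, the potential is smooth and has $2$-growth away from $C$. The gradient variance then grows quadratically in $\theta$, which is the Blum--Gladyshev regime studied in \cite{source}. Under the schedules of that paper, the location has the same limit as for logistic regression.

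\begin{theorem}\label{thm:smooth}
Let Assumption \ref{ass} hold with (LC) and $r\in[1,2]$, and let $f$ be $L$-smooth. Suppose that the schedule is admissible, $\gamma_k\max(1,\lambda)\le\frac1{2L}$, and $\sum_k\gamma_k^2/N_k<\infty$. Then $\mu^k/R_k\to\hat m$ almost surely. In particular $\mu^k/\|\mu^k\|\to\jp_\beta$.
\end{theorem}

The proof is in Appendix \ref{app:smooth}.

\section{Conclusion and Perspectives}\label{sec:concl}

When the growth that guarantees an ELBO minimizer fails along a cone, BBVI still has a deterministic limiting direction. The entropy rewards volume, and so inscribed ellipsoids play the role that inscribed balls play in margin maximization. The tail of the base decides which ellipsoid is selected and whether dynamic batching is needed.

Our results are asymptotic and give no rate for the direction. They do not cover partially separable data, for which $C$ has empty interior, or potentials that grow with different exponents in different directions. For $r>1$ and unbounded bases we have not determined the limiting shape of $\Sigma^k$. The limits of natural gradient and adaptive methods also remain open.

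\begin{thebibliography}{99}\small
\bibitem{beck} A.~Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.
\bibitem{cohenpeng} M.~B. Cohen and R.~Peng. $\ell_p$ row sampling by Lewis weights. \emph{STOC}, 2015.
\bibitem{cover} T.~M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electron. Comput.}, 1965.
\bibitem{crammer} K.~Crammer, M.~Mohri, and F.~Pereira. Gaussian margin machines. \emph{AISTATS}, 2009.
\bibitem{digennaro} F.~Di Gennaro, S.~Chakraborty, and N.~Zhivotovskiy. Efficient logistic regression with mixture of sigmoids. arXiv:2604.02920, 2026.
\bibitem{domke20} J.~Domke. Provable smoothness guarantees for black-box variational inference. \emph{ICML}, 2020.
\bibitem{domke23} J.~Domke, G.~Garrigos, and R.~Gower. Provable convergence guarantees for black-box variational inference. \emph{NeurIPS}, 2023.
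\bibitem{hajek} B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Adv. Appl. Probab.}, 1982.
\bibitem{hallheyde} P.~Hall and C.~C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{hoffman} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 1952.
\bibitem{ji} Z.~Ji, M.~Dud\'ik, R.~E. Schapire, and M.~Telgarsky. Gradient descent follows the regularization path for general losses. \emph{COLT}, 2020.
\bibitem{john} F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Courant Anniversary Volume}, 1948.
\bibitem{kim26} K.~Kim, Q.~Fu, Y.-A. Ma, J.~R. Gardner, and T.~Campbell. Stochastic gradient variational inference with Price's gradient estimator from Bures--Wasserstein to parameter space. arXiv:2602.18718, 2026.
\bibitem{kim23} K.~Kim, J.~Oh, K.~Wu, Y.-A. Ma, and J.~R. Gardner. On the convergence of black-box variational inference. \emph{NeurIPS}, 2023.
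\bibitem{source} H.~Labarri\`ere, C.~Molinari, S.~Villa, and L.~Rosasco. SGD for variational inference: Tackling unbounded variance via preconditioning and dynamic batching. arXiv:2605.07531, 2026.
\bibitem{lewis} D.~R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Math.}, 1978.
\bibitem{momma} M.~Momma, K.~Hatano, and H.~Nakayama. Ellipsoidal support vector machines. \emph{ACML}, 2010.
\bibitem{nacson} M.~S. Nacson, N.~Srebro, and D.~Soudry. Stochastic gradient descent on separable data: Exact convergence with a fixed learning rate. \emph{AISTATS}, 2019.
\bibitem{ranganath} R.~Ranganath, S.~Gerrish, and D.~Blei. Black box variational inference. \emph{AISTATS}, 2014.
\bibitem{rs} H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, 1971.
\bibitem{soudry} D.~Soudry, E.~Hoffer, M.~S. Nacson, S.~Gunasekar, and N.~Srebro. The implicit bias of gradient descent on separable data. \emph{JMLR}, 2018.
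\bibitem{titsias} M.~Titsias and M.~L\'azaro-Gredilla. Doubly stochastic variational Bayes for non-conjugate inference. \emph{ICML}, 2014.
\bibitem{trafalis} T.~B. Trafalis and A.~M. Malyscheff. An analytic center machine. \emph{Machine Learning}, 2002.
\bibitem{vaidyan} K.~K.~T. Vaidyan, A.~Alacaoglu, and M.~P. Friedlander. Last-iterate convergence of stochastic gradient methods for unbounded problems. arXiv:2611.07334, 2026.
\bibitem{wenger} J.~Wenger, B.~Coker, J.~Marusic, and J.~P. Cunningham. Variational deep learning via implicit regularization. arXiv:2505.20235, 2025.
\end{thebibliography}

\appendix

\section{Related works}\label{app:related}

\paragraph{Convergence of BBVI.} The set $\Theta_L$ and projected SGD on it come from \cite{domke20,domke23}. The preconditioned minibatch version and the existence theorem are from \cite{source}. Other recent guarantees assume strong convexity \cite{kim26} or the existence of a solution \cite{vaidyan}, so they do not apply here.

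\paragraph{Implicit bias on separable data.} The maximum-margin bias of gradient descent and SGD was established in \cite{soudry,nacson}. The closest variational result we know is that of Wenger et al.\ \cite{wenger}. They minimize the expected exponential loss of a Gaussian family, without an entropy term, and find that the rescaled mean converges to the maximum-margin vector in the span of the data. Di Gennaro et al.\ \cite{digennaro} study the exact posterior under a widening Gaussian prior. After rescaling, it converges to a Gaussian conditioned on $C$, and Theorem \ref{thm:static} is a variational counterpart of that limit. The idea of comparing gradient descent with a regularization path appears in Ji et al.\ \cite{ji}, for deterministic iterations and losses that are bounded below. We use it for a stochastic iteration on an objective that is unbounded below.

\paragraph{Centers of the set of consistent classifiers.} Several of our limits are related to classifiers that were designed on geometric grounds. These include the analytic center \cite{trafalis}, centers of inscribed ellipsoids \cite{momma}, and Gaussian margin machines \cite{crammer}, whose chance-constrained program has the form of \eqref{eq:limit} under (LC) with $\beta>0$. Inequality \eqref{eq:margin} is a conic form of John's theorem \cite{john}. Our contribution is to show that unmodified BBVI converges to such centers, and to determine which one it selects.

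\section{Technical proofs}\label{app:proofs}

\subsection{Conventions and tools}

We subtract a constant so that $\inf f=0$. The letter $K$ denotes positive constants that do not depend on $k$, $R$ or the point $\theta$, and that may change between occurrences. We write $\E_k$ and $\Prob_k$ for conditioning on the samples drawn before step $k$. We use four classical results.
\begin{itemize}[leftmargin=*]
\item Robbins--Siegmund \cite{rs}: if nonnegative adapted sequences satisfy $\E_kV_{k+1}\le(1+\alpha_k)V_k+\alpha'_k-\alpha''_k$ and $\sum(\alpha_k+\alpha'_k)<\infty$ a.s., then a.s.\ $V_k$ converges and $\sum\alpha''_k<\infty$.
\item A martingale converges a.s.\ if the sum of its conditional variances is a.s.\ finite \cite[Ch.~2]{hallheyde}.
\item Conditional Borel--Cantelli: if each event $E_k$ is determined after step $k$ and $\sum\Prob_k(E_k)=\infty$ a.s., then a.s.\ infinitely many $E_k$ occur \cite[Ch.~2]{hallheyde}.
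\item Rosenthal: for independent centered $X_j$ and $q\ge2$, $\E|\sum X_j|^q\le K_q\big(\sum\E|X_j|^q+(\sum\E X_j^2)^{q/2}\big)$ \cite[Ch.~2]{hallheyde}.
\end{itemize}

For $x\in C$, the convex function $s\mapsto f(y+sx)$ is bounded above on $[0,\infty)$, so $f(y+x)\le f(y)$. If $Q\subset\inte C$ is compact and $y$ is fixed, then $RQ\subset y+C$ for large $R$. Hence
\begin{equation}\label{eq:flat}
\sup_{x\in Q}f(Rx)\to0\qquad(R\to\infty).
\end{equation}
If $r=1$, convexity and the upper growth bound make $f$ Lipschitz. Then $f(R\,\cdot)/R\to f_\infty$ locally uniformly, and $c_1\dist(\cdot,C)\le f_\infty\le c_3\dist(\cdot,C)$.

For unit $a\in C^*$ we have $\dist(x,C)\ge\ip ax_-$. Also,
\begin{equation}\label{eq:dual}
m+AB\subset C\iff\|Aa\|\le\ip am\ \text{ for all }a\in C^*.
\end{equation}

Under (LC) the law of $\|z\|$ has a log-concave density, so $-\log T$ is convex and vanishes at $0$. If $\rho_\infty=\infty$, it follows that $\rho(R)/\log R$ is nonincreasing and that
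\begin{equation}\label{eq:tail}
T(s\rho(R))\ge R^{-rs}\quad(0\le s\le1),\qquad T(s\rho(R))\le R^{-rs}\quad(s\ge1).
\end{equation}
In all three cases of \eqref{eq:rho}, both $\rho$ and $S$ are therefore nondecreasing for $R\ge e$, and $\sqrt R/K\le S(R)\le KR$. Since $S_{k+1}/S_k\le R_{k+1}/R_k\le1+\gamma_k/R_k^2$, for large $k$ we get
\begin{equation}\label{eq:S}
S_k\ge t_k^{1/4}/K,\qquad0\le S_{k+1}-S_k\le\gamma_kS_k/R_k^2.
\end{equation}

\subsection{Proof of Theorem \ref{thm:static}}\label{app:static}

This subsection does not use the boundedness of $p$ in (PT).

\paragraph{The limit problem.} The function $\Psi$ is convex and lower semicontinuous, by Fatou's lemma under (PT). It is finite when $m\in\inte C$ and $A$ is small. Under (PT), homogeneity of $\Pi$ gives, for $u\ne0$,
\begin{equation}\label{eq:Pi}
\int(b+\ip uy)_-\,\Pi(dy)=b_\nu\|u\|^\nu b^{1-\nu}\quad\text{if }b>0,
\end{equation}
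and the integral is infinite if $b\le0$. Suppose $\Psi(m,A)<\infty$. By \eqref{eq:dual} under (LC) and \eqref{eq:Pi} under (PT), every unit $a\in C^*$ satisfies $\ip am>0$ and $\|Aa\|\le K(\|m\|+\Psi(m,A))$. The first fact gives $m\in\inte C$. Since $C^*$ contains a basis, the second gives $\|A\|_F\le K(\|m\|+\Psi(m,A))$. Thus
\[J\ge\tfrac12\|m\|^2+\Psi-d\log\big(K(\|m\|+\Psi)\big).\]
On a sublevel set of $J$, the quantities $m$, $\Psi$ and $A$ are therefore bounded, and $|A|$ is bounded away from zero. So sublevel sets are compact in $\R^d\times\Spp$ and a minimizer exists. It is unique by strict convexity of $\frac12\|m\|^2-\log|A|$.

\paragraph{Rescaling.} With $\rho=\rho(R)$, define the convex function
\[\cF_R(m,A)=\cF(Rm,S(R)A)=\E f\big(R(m+Az/\rho)\big).\]

\begin{lemma}\label{lem:gamma}
Let $R\to\infty$ along a sequence, with $m_R\to m$ and $A_R\to A\in\Spp$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
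\item $\liminf\cF_R(m_R,A_R)\ge\Psi(m,A)$.
\item For every $\eps\in(0,1)$, $\limsup\cF_R(m_R,(1-\eps)A)\le\Psi(m,A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Case (LC).} For (a), we may suppose $m+AB\not\subset C$. Choose a unit $a\in C^*$ and $q\in(0,1)$ with $\ip am<q^2\|Aa\|$. The norm and direction of $z$ are independent, so the event
\[\|z\|\ge q\rho,\qquad\ip{A_Ra}z\le-q\|A_Ra\|\,\|z\|\]
has probability at least $T(q\rho)/K$. On it, $\dist(m_R+A_Rz/\rho,C)\ge1/K$ for large $R$. As $f\ge0$, we get $\cF_R(m_R,A_R)\ge R^rT(q\rho)/K$. This tends to infinity: $T(q\rho)$ is a positive constant if $\rho_\infty<\infty$, and \eqref{eq:tail} applies otherwise.

For (b), we may suppose $m+AB\subset C$. Choose $q>1$ with $q(1-\eps)<1$. Then $m+q(1-\eps)AB\subset\inte C$, so the event $\|z\|\le q\rho$ contributes $o(1)$ by \eqref{eq:flat}. Its complement is null if $\rho_\infty<\infty$. Otherwise, by \eqref{eq:tail}, the complement contributes at most
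\[KR^r\,\E\big[(\|z\|/\rho)^r;\ \|z\|>q\rho\big]\le KR^r\Big(q^rR^{-rq}+\int_q^\infty rs^{r-1}R^{-rs}ds\Big)\to0.\]

\emph{Case (PT).} Let $\Pi_R$ be $R$ times the law of $z/\rho$. Then
\[\cF_R(m_R,A_R)=\int R^{-1}f\big(R(m_R+A_Ry)\big)\,\Pi_R(dy).\]
The measures $\Pi_R$ are rotation-invariant, and $\Pi_R(\|y\|>s)=RT(s\rho)$ tends to $s^{-\nu}$ and is at most $Ks^{-\nu}$. For fixed $s>0$, their restrictions to $\{\|y\|>s\}$ thus converge weakly to that of $\Pi$, with uniformly integrable first moments. The integrand is at most $K(1+\|y\|)$ and converges locally uniformly to $f_\infty(m+Ay)$. So the integral over $\{\|y\|>s\}$ converges to the corresponding part of $\Psi(m,A)$. Letting $s\to0$ proves (a).

For (b), we may suppose $\Psi(m,A)<\infty$, so that $m\in\inte C$. Choose $s$ with $m+sAB\subset\inte C$. The event $\|z\|\le s\rho$ contributes $o(1)$ by \eqref{eq:flat}. The rest converges to $\Psi(m,(1-\eps)A)$. This is at most $\Psi(m,A)$, because $f_\infty$ is convex and nonnegative with $f_\infty(m)=0$.
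\end{proof}

\begin{lemma}\label{lem:loc}
Let $\beta_R\ge0$ tend to $\beta$, and set $J_R(m,A)=\frac12\|m\|^2+\frac{\beta_R}2\|A\|_F^2+\cF_R(m,A)-\log|A|$. Then $\inf J_R\to\min J$. For every $\eta>0$ there is $c>0$ such that, for large $R$, $J_R\ge\min J+3c$ at all points at distance at least $\eta$ from $(\hat m,\hat A)$.
\end{lemma}

\begin{proof}
Shrink $\eta$ so that the closed ball $U$ of radius $\eta$ about $(\hat m,\hat A)$ lies in $\R^d\times\Spp$. By uniqueness and lower semicontinuity, $J\ge\min J+4c$ on $\partial U$ for some $c>0$. Lemma \ref{lem:gamma}(a) and compactness give $\liminf\min_UJ_R\ge\min J$, and $J_R\ge\min J+3c$ on $\partial U$ for large $R$. Lemma \ref{lem:gamma}(b) gives
\[\limsup J_R(\hat m,(1-\eps)\hat A)\le\min J-d\log(1-\eps).\]
For small $\eps$ this point is interior to $U$ and its value is eventually below $\min J+c$. Convexity along the rays from it extends the bound on $\partial U$ to the exterior of $U$. Letting $\eps\to0$ shows that $\inf J_R\to\min J$.
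\end{proof}

Take $\beta_R=1/(\lambda\rho(R)^2)$. For $\theta=(Rm,S(R)A)$ we have $\cL(\theta)+\frac1{2R^2}\|\theta\|_*^2=J_R(m,A)-d\log S(R)$. The function $J_R$ is continuous and strictly convex. By Lemma \ref{lem:loc} it has a unique minimizer for large $R$, this minimizer tends to $(\hat m,\hat A)$, and the minimum tends to $\min J$. This proves Theorem \ref{thm:static}.\qed

\subsection{Proof of Theorem \ref{thm:main}: the noise is negligible}\label{app:noise}

Here $r=1$, so $\nabla f$ is bounded. Put $v(\theta)=\E\|g(z;\theta)\|^2$.

\begin{lemma}\label{lem:var}
There is $\delta\in(0,\frac12]$ such that, on $\Theta_L$,
\[v(\theta)\le K\min\big\{1,\ (1+\cF(\theta))^{1/2}\,\sigma_{\min}(\Sigma)^{-\delta}\big\}.\]
\end{lemma}

\begin{proof}
Write $\sigma=\sigma_{\min}(\Sigma)$. We have $v\le2\E[(1+\|z\|^2)\|\nabla f(\mu+\Sigma z)\|^2]+2d\sigma^{-2}\le K$, so we may assume $\sigma\ge1$. Let $\phi(y)=f(\mu+\Sigma y)$, and let $E$ be the event $\max_i|\partial_i\phi(z)|>\sigma^{3/4}$. Outside $E$,
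\[\|\nabla f(\mu+\Sigma z)\|^2\le\sigma^{-2}\|\nabla\phi(z)\|^2\le d\sigma^{-1/2}.\]
On each line parallel to the $i$-th axis, $\phi$ is convex and nonnegative. The part of the line where $\phi\le\sigma^{1/2}$ and $|\partial_i\phi|>\sigma^{3/4}$ therefore consists of at most two intervals, each of length at most $\sigma^{-1/4}$. Apply Markov's inequality to $\phi(z)$ and $\|z\|^2$, and Fubini's theorem on $[-b,b]^d$. With $b=\sigma^{1/(8d)}$, this gives
\[\Prob(E)\le\cF(\theta)\sigma^{-1/2}+db^{-2}+2d\|p\|_\infty(2b)^{d-1}\sigma^{-1/4}\le K(1+\cF(\theta))\sigma^{-1/(4d)}.\]
Choose $q\in(2,4]$ with $\E\|z\|^q<\infty$. H\"older's inequality gives $\E[(1+\|z\|^2)\one_E]\le K\Prob(E)^{1-2/q}$, and $1-2/q\le\frac12$. The claim follows with $\delta=(1-2/q)/(4d)$.
\end{proof}

Set $\zeta_k=g^k-\nabla\cL(\theta^k)$, $e_k=\gamma_k^2\|\Lambda g^k\|_*^2$ and $v_k=v(\theta^k)$. For any batch size, $\E_k\|\zeta_k\|^2\le\E_k\|g^k\|^2\le v_k$. For $w=(w_\mu,w_\Sigma)\in\Theta_L$, nonexpansiveness of the projection gives
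\begin{equation}\label{eq:step}
\|\theta^{k+1}-w\|_*^2\le\|\theta^k-w\|_*^2-2\gamma_k\ip{\nabla\cL(\theta^k)+\zeta_k}{\theta^k-w}+e_k.
\end{equation}
Convexity of $\cF$ and the identity $\ip{-\Sigma^{-1}}{\Sigma-w_\Sigma}=\operatorname{tr}(\Sigma^{-1}w_\Sigma)-d$ give
\begin{equation}\label{eq:drift}
\ip{\nabla\cL(\theta)}{\theta-w}\ge\cF(\theta)+\frac{\sigma_{\min}(w_\Sigma)}{\sigma_{\min}(\Sigma)}-\cF(w)-d.
\end{equation}
For $\eps\in(0,\frac12]$ we use the comparison points
\begin{equation}\label{eq:w}
w_k=\big(R_k\hat m,\ (1-\eps)S_k\hat A\big),
\end{equation}
which lie in $\Theta_L$ for large $k$.

\begin{lemma}\label{lem:noise}
Let $X_k$ be determined before step $k$ and satisfy $\|X_k\|\le K(\|\theta^k\|+R_k)$. Almost surely,
\[\sum_{k<n}e_k=o(t_n)\qquad\text{and}\qquad\sum_{k<n}\gamma_k\ip{\zeta_k}{X_k}=o(t_n).\]
\end{lemma}

\begin{proof}
Fix a large $n$ and take $w=w_n$ with $\eps=\frac12$. Then $\|w\|_*^2\le Kt_n$ and $\sigma_{\min}(w_\Sigma)\ge S_n/K$. Also $\cF(w)\le K$ by Lemma \ref{lem:gamma}(b). Sum \eqref{eq:step} over $k<n$, take expectations, and use \eqref{eq:drift} and $\E e_k\le K\gamma_k$. This yields
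\[\sum_{k<n}\gamma_k\,\E\Big[1+\cF(\theta^k)+\frac{S_n}{\sigma_{\min}(\Sigma^k)}\Big]\le Kt_n.\]
By Lemma \ref{lem:var} and $\delta\le\frac12$, $v_k$ is at most $KS_n^{-\delta}$ times the expression in brackets. So $\sum_{k<n}\gamma_k\E v_k\le Kt_n^{1-\delta/4}$ by \eqref{eq:S}. Summing over the ranges $2^j\le t_k<2^{j+1}$ shows that
\begin{equation}\label{eq:sumv}
\sum_{k\ge1}\gamma_kv_k\,t_k^{-1+\delta/8}
\end{equation}
has finite expectation. In particular $\sum_{k\ge1} e_k/t_k<\infty$ a.s., and Kronecker's lemma gives the first claim.

Next take $w=\theta^0$ in \eqref{eq:step} and \eqref{eq:drift}, which gives $\E_k\|\theta^{k+1}-\theta^0\|_*^2\le\|\theta^k-\theta^0\|_*^2+K\gamma_k$. Robbins--Siegmund, applied to $\|\theta^k-\theta^0\|_*^2/t_k^{1+\delta/8}$, shows that $\|X_k\|^2=O(t_k^{1+\delta/8})$ a.s. The martingale with increments $\gamma_k\ip{\zeta_k}{X_k}/t_k$ has conditional variances at most $K\gamma_kv_k\|X_k\|^2/t_k^2$. Their sum is a.s.\ finite because \eqref{eq:sumv} is. So the martingale converges, and Kronecker's lemma gives the second claim.
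\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: the location}\label{app:location}

Let $\omega=(\hat m,\hat A/\rho_\infty)$, with $1/\infty=0$. We prove that $\theta^k/R_k\to\omega$ a.s. This gives part 1, and also part 2 when $\rho_\infty<\infty$. The argument uses only the two conclusions of Lemma \ref{lem:noise} and the following consequence of \eqref{eq:step} and convexity: for all $w\in\Theta_L$,
\begin{equation}\label{eq:evi}
\|\theta^{k+1}-w\|_*^2\le\|\theta^k-w\|_*^2-2\gamma_k\big(\cL(\theta^k)-\cL(w)\big)-2\gamma_k\ip{\zeta_k}{\theta^k-w}+e_k.
\end{equation}

Fix $\eps$ in \eqref{eq:w}. In this subsection $K$ does not depend on $\eps$. Theorem \ref{thm:static} gives $\theta_R/R\to\omega$. Combine that theorem with Lemma \ref{lem:gamma}(b), \eqref{eq:S} and $R_{k+1}-R_k\sim\gamma_k/R_k$. For $k\ge k_0(\eps)$ we obtain
\begin{equation}\label{eq:wprop}
\Big\|\frac{w_k}{R_k}-\omega\Big\|_*\le K\eps,\qquad\Big\|\frac{R_k}{\gamma_k}(w_{k+1}-w_k)-\omega\Big\|_*\le K\eps,\qquad\cL(w_k)\le\cL(\theta_{R_k})+K\eps.
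\end{equation}
Optimality of $\theta_R$ and convexity give $\cL(\theta)\ge\cL(\theta_R)-R^{-2}\ip{\theta_R}{\theta-\theta_R}_*$ for all $\theta$. Put $V_k=\|\theta^k-w_k\|_*^2$. After increasing $k_0$, it follows that
\begin{equation}\label{eq:low}
\cL(\theta^k)-\cL(w_k)\ge-\frac1{R_k}\ip\omega{\theta^k-w_k}_*-K\eps\big(1+\sqrt{V_k/t_k}\big).
\end{equation}
Taking $w=\theta^k$ in \eqref{eq:evi} gives $\|\theta^{k+1}-\theta^k\|_*^2\le e_k$. Expanding the square, we then have
\[V_{k+1}\le\|\theta^{k+1}-w_k\|_*^2-2\ip{w_{k+1}-w_k}{\theta^k-w_k}_*+e_k+2\|w_{k+1}-w_k\|_*^2.\]
Insert \eqref{eq:evi} with $w=w_k$, then \eqref{eq:low} and \eqref{eq:wprop}. The two terms $\pm\frac{2\gamma_k}{R_k}\ip\omega{\theta^k-w_k}_*$ cancel, leaving
\[V_{k+1}\le V_k+K\eps\gamma_k\big(1+\sqrt{V_k/t_k}\big)-2\gamma_k\ip{\zeta_k}{\theta^k-w_k}+2e_k+K\gamma_k^2/t_k.\]
By Lemma \ref{lem:noise}, almost surely
\[\frac{V_n}{t_n}\le o(1)+\frac{K\eps}{t_n}\sum_{k_0\le k<n}\gamma_k\big(1+\sqrt{V_k/t_k}\big).\]
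The running maximum $x_n=\max_{k_0\le k\le n}V_k/t_k$ thus satisfies $x_n\le O(1)+K\eps\sqrt{x_n}$, so it is bounded. Then $x=\limsup V_n/t_n$ satisfies $x\le K\eps(1+\sqrt x)$, and hence $x\le K\eps$. Letting $\eps\to0$ along a sequence and using \eqref{eq:wprop} proves $\theta^k/R_k\to\omega$.

\subsection{Proof of Theorem \ref{thm:main}: the scale matrix}\label{app:scale}

Now $\rho_\infty=\infty$, so $\beta=0$ and $S_k=o(R_k)$. Write $m_k=\mu^k/R_k$, $A_k=\Sigma^k/S_k$ and $H_k=1+\cF(\theta^k)$. Fix $\eta\in(0,\frac13]$ with $8\eta\le\sigma_{\min}(\hat A)$. Constants may depend on $\eta$.

\paragraph{Step 1: drift.} Apply Lemma \ref{lem:loc} with $\beta_R=0$ to get $c>0$. Choose $W=(1-\eps)\hat A$ with $\|W-\hat A\|_F\le\eta$ and $0<-d\log(1-\eps)<c$. Lemma \ref{lem:gamma}(b) holds along every sequence. So there is $\xi>0$ with $J_R(m,W)\le\min J+2c$ for all large $R$ and all $\|m-\hat m\|\le\xi$.

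Let $G_k$ be the event $\|m_k-\hat m\|\le\xi$. By part 1, a.s.\ it fails only finitely often. Define
\[u_k=\|A_k-W\|_F^2,\qquad D_k=\ip{\nabla_\Sigma\cL(\theta^k)}{\Sigma^k-S_kW}.\]
Convexity gives $D_k\ge J_{R_k}(m_k,A_k)-J_{R_k}(m_k,W)$. We also apply \eqref{eq:drift} with $w=(\mu^k,S_kW)$. For $k$ beyond a deterministic threshold, on $G_k$,
\begin{equation}\label{eq:D}
D_k\ge H_k-K,\qquad\text{and}\qquad D_k\ge c\ \text{ if }u_k>4\eta^2.
\end{equation}
Let $g_\Sigma^k$ be the matrix part of $g^k$, and put $Y_k=S_k^{-1}\big(\lambda\gamma_kg^k_\Sigma+(S_{k+1}-S_k)W\big)$. The projection fixes $S_{k+1}W$ for large $k$, so
\begin{equation}\label{eq:u}
S_{k+1}^2u_{k+1}\le S_k^2(u_k+\Delta_k),\qquad\Delta_k:=-2\ip{Y_k}{A_k-W}+\|Y_k\|_F^2.
\end{equation}

\paragraph{Step 2: recurrence.} Sum \eqref{eq:u} from a large index $k_0$. Appendix \ref{app:location} gives $\|\Sigma^k-S_kW\|_F=o(R_k)$. By \eqref{eq:S}, the terms $(S_{k+1}-S_k)\|\Sigma^k-S_kW\|_F$ and $(S_{k+1}-S_k)^2$ are then $o(\gamma_k)$. With Lemma \ref{lem:noise}, almost surely
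\[0\le S_n^2u_n\le o(t_n)-2\lambda\sum_{k_0\le k<n}\gamma_kD_k.\]
So $D_k\ge c$ cannot hold for all large $k$. By \eqref{eq:D}, $u_k\le4\eta^2$ infinitely often. As $\eta$ is arbitrary, $\hat A$ is a.s.\ a cluster point of $(A_k)$, for every admissible schedule.

\paragraph{Step 3: large jumps.} Let $h=\delta\eta^2/24$ and $\pi_k=\Prob_k(\|Y_k\|_F>h)$. We claim that $\sum\pi_k<\infty$ under (LC), and under (PT) when \eqref{eq:series} holds.

Let $\bar z_k=N_k^{-1}\sum_j\|z_{k,j}\|$. Since $S_k\|Y_k\|_F\le K\gamma_k(1+\bar z_k)$, for large $k$ we have $\pi_k\le\Prob(\bar z_k>x_k)$, where $x_k=S_k/(K\gamma_k)\to\infty$. Under (LC), $\E\bar z_k^8\le\E\|z\|^8<\infty$. So $\pi_k\le K\gamma_kt_k^{-2}$ by \eqref{eq:S}, which is summable.

Under (PT), write $N=N_k$ and $x=x_k$, where $x\ge\max(1,2\E\|z\|)$ for large $k$. The probability that some $\|z_{k,j}\|$ exceeds $Nx$ is at most $KN(Nx)^{-\nu}$. The truncated variables $\min(\|z_{k,j}\|,Nx)$ have mean at most $x/2$, variance at most $d$, and moment of order $2\nu$ at most $K(Nx)^\nu$. The inequalities of Markov and Rosenthal give
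\[\pi_k\le KN(Nx)^{-\nu}+K\frac{N(Nx)^\nu+N^\nu}{(Nx)^{2\nu}}\le KN^{1-\nu}x^{-\nu}\le KN_k^{1-\nu}\gamma_k^\nu S_k^{-\nu}.\]
Since $S_k^\nu$ is a constant multiple of $t_k^{(\nu-1)/2}$, the last expression is a multiple of the general term of \eqref{eq:series}.

\paragraph{Step 4: trapping.} Assume $\sum\pi_k<\infty$. We use an exponential Lyapunov function, as in drift analysis \cite{hajek}, with a slowly growing exponent:
\[\tau_k=\eta^{-2}\log t_k,\qquad Z_k=\min\big\{1,\ e^{\tau_k(u_k-9\eta^2)}\big\}.\]
Take $k$ large and work on $G_k\cap\{u_k<9\eta^2\}$. The sequences $\tau_k$ and $S_k$ are nondecreasing, so \eqref{eq:u} gives
\[Z_{k+1}\le Z_k\,e^{\tau_k\Delta_k}\one_{\{\|Y_k\|_F\le h\}}+\one_{\{\|Y_k\|_F>h\}}.\]
We have $\|A_k-W\|_F\le1$. If $\|Y_k\|_F\le h$, then $|\Delta_k|\le3\|Y_k\|_F$ and $e^{\tau_k|\Delta_k|}\le t_k^{\delta/8}$. From $e^s\le1+s+s^2e^{|s|}$ we obtain
\begin{equation}\label{eq:exp}
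e^{\tau_k\Delta_k}\one_{\{\|Y_k\|_F\le h\}}\le1-2\tau_k\ip{Y_k}{A_k-W}+10\tau_k^2t_k^{\delta/8}\|Y_k\|_F^2.
\end{equation}
This also holds when $\|Y_k\|_F>h$, because the right side is at least $(1-\tau_k\|Y_k\|_F)^2$.

Since $\|A_k-\hat A\|_F\le4\eta$, we have $\sigma_{\min}(\Sigma^k)\ge S_k/K$. Lemma \ref{lem:var} and \eqref{eq:S} then give
\[\E_k\|Y_k\|_F^2\le K\frac{\gamma_k}{S_k^2}H_kt_k^{-\delta/4},\qquad\E_k\ip{Y_k}{A_k-W}\ge\frac{\gamma_k}{S_k^2}\Big(\lambda D_k-\frac K{\rho(R_k)^2}\Big).\]
Hence, for a deterministic sequence $\eps_k\to0$,
\[\E_kZ_{k+1}\le Z_k\Big(1+\frac{\tau_k\gamma_k}{S_k^2}\big[-2\lambda D_k+\eps_kH_k\big]\Big)+\pi_k.\]
By \eqref{eq:D}, the square bracket is at most $-(2\lambda-\eps_k)D_k+K\eps_k$. If $u_k>4\eta^2$, it is negative for large $k$. If $u_k\le4\eta^2$, it is at most $K$, and $Z_k\le t_k^{-5}$.

On $\{u_k\ge9\eta^2\}$ we have $Z_{k+1}\le1=Z_k$, and outside $G_k$ we use $Z_{k+1}\le1$. So in all cases, for large $k$,
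\[\E_kZ_{k+1}\le Z_k+K\gamma_kt_k^{-2}+\pi_k+\one_{G_k^c}.\]
By Robbins--Siegmund, $Z_k$ converges a.s., and by Step 2 its limit is $0$. Thus $u_k<9\eta^2$ eventually, and $\limsup\|A_k-\hat A\|_F\le4\eta$. Letting $\eta\to0$ along a sequence proves part 2 and the first claim of part 3.

\paragraph{Step 5: necessity.} Assume (PT), and suppose that the series \eqref{eq:series} diverges. Fix a unit $a\in C^*$ and $b>\|\hat A\|_F^2/(\lambda c_1\|\hat Aa\|)$. Let $E_k$ be the event that some $j\le N_k$ satisfies
\[\ip{\Sigma^ka}{z_{k,j}}\le-\|\Sigma^ka\|\,bN_kS_k/\gamma_k.\]
By rotation invariance, each $j$ does so with conditional probability $q_k\asymp(N_kS_k/\gamma_k)^{-\nu}$, independently of the others. As $N_kq_k\to0$, we get $\Prob_k(E_k)\ge N_kq_k/2$ for large $k$. These terms are comparable to those of \eqref{eq:series}, so a.s.\ infinitely many $E_k$ occur.

Consider a path on which $A_k$ converges. By Step 2, outside a null set its limit is $\hat A$. Put $x_j=\mu^k+\Sigma^kz_{k,j}$. Convexity gives $\ip{\nabla f(x_j)}{\Sigma^kz_{k,j}}\ge f(x_j)-f(\mu^k)$. We also have $f\ge0$, $f(x)\ge-c_1\ip ax-K$ and $\|\mu^k\|=O(R_k)$. On $E_k$, therefore,
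\[\ip{g^k_\Sigma}{\Sigma^k}\ge\frac1{N_k}\sum_jf(x_j)-f(\mu^k)-d\ge\frac{c_1bS_k\|\Sigma^ka\|}{\gamma_k}-O(R_k).\]
Since $\nu>2$, we have $R_k=o(S_k^2)$. For large $k$ at which $E_k$ occurs, it follows that
\[\ip{\Sigma^k-\lambda\gamma_kg_\Sigma^k}{\Sigma^k}\le S_k^2\big(\|\hat A\|_F^2-\lambda c_1b\|\hat Aa\|+o(1)\big)<0.\]
The matrix being projected then has a negative eigenvalue, so $\sigma_{\min}(\Sigma^{k+1})=L^{-1/2}$. This happens infinitely often, which contradicts $\Sigma^k/S_k\to\hat A$. The proof of Theorem \ref{thm:main} is complete.\qed

\subsection{Proof of Theorem \ref{thm:smooth}}\label{app:smooth}

The function $\cL$ is convex and $2L$-smooth on $\Theta_L$ \cite{domke20}; see also \cite[Proposition 2]{source}. Let $\bar\theta^k$ be the iterates obtained from $\theta^0$ with exact gradients. For a convex function that is $1/\gamma_k$-smooth in the norm $\|\cdot\|_*$, the projected gradient step satisfies \cite[Theorem 10.16]{beck}
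\begin{equation}\label{eq:three}
\|\bar\theta^{k+1}-w\|_*^2\le\|\bar\theta^k-w\|_*^2-2\gamma_k\big(\cL(\bar\theta^{k+1})-\cL(w)\big)\qquad(w\in\Theta_L).
\end{equation}
Taking $w=\bar\theta^k$ shows that $\cL(\bar\theta^k)$ is nonincreasing. Taking $w=\theta^0$, summing, and using $\cF\ge0$ gives
\[\|\bar\theta^n-\theta^0\|_*^2\le2t_n\big(\cL(\theta^0)-\cL(\bar\theta^n)\big)\le Kt_n\log(e+\|\bar\theta^n\|).\]
Hence $\|\bar\theta^n\|=O(t_n)$ and $\cL(\theta^0)-\cL(\bar\theta^n)=O(\log t_n)$. Now \eqref{eq:three} is \eqref{eq:evi} with $\zeta_k=0$ and $e_k=2\gamma_k(\cL(\bar\theta^k)-\cL(\bar\theta^{k+1}))\ge0$, and $\sum_{k<n}e_k=O(\log t_n)$. The argument of Appendix \ref{app:location} therefore gives $\bar\theta^k/R_k\to\omega$.

The map $\theta\mapsto\theta-\gamma_k\Lambda\nabla\cL(\theta)$ is Lipschitz on the convex set $\Theta_L$. Almost everywhere, its Jacobian is self-adjoint for $\ip\cdot\cdot_*$ with spectrum in $[0,1]$, so the map is nonexpansive. Smoothness of $f$ and $\E\|z\|^4<\infty$ give $\E_k\|g^k-\nabla\cL(\theta^k)\|^2\le K(1+\|\theta^k\|^2)/N_k$. Since $\|\bar\theta^k\|^2\le Kt_k$, the ratio $Q_k=\|\theta^k-\bar\theta^k\|_*^2/t_k$ satisfies
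\[\E_kQ_{k+1}\le Q_k-\frac{\gamma_k}{t_{k+1}}Q_k+K\frac{\gamma_k^2}{N_k}(1+Q_k).\]
By Robbins--Siegmund, a.s.\ $Q_k$ converges and $\sum\gamma_kQ_k/t_{k+1}<\infty$. As $\sum\gamma_k/t_{k+1}=\infty$, the limit is zero. Thus $\theta^k/R_k\to\omega$ a.s.\qed

\subsection{Proofs for Section \ref{sec:logit}}\label{app:logit}

\begin{proof}[Proof of Theorem \ref{thm:logit}]
The function \eqref{eq:logit} is within $M\log2$ of $f_\infty(x)=\sum_i\ip{a_i}x_-$. Clearly $f_\infty\le K\dist(\cdot,C)$, and Hoffman's bound \cite{hoffman} states that $\dist(\cdot,C)\le Kf_\infty$. So $f$ has $1$-growth away from $C$, and Theorem \ref{thm:main} applies. Parts 1 and 2 follow from the description of $\jp_\beta$ in Section \ref{sec:back}.

Under (PT), \eqref{eq:Pi} turns $J$ into \eqref{eq:lewis}. The sum in \eqref{eq:lewis} is invariant under $(m,A)\mapsto(sm,s^{1-1/\nu}A)$. Optimality at $s=1$ gives $\|\hat m\|^2=d(1-1/\nu)$.
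\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:geom}]
1. Let $m=\jp_0$, with ellipsoid $m+AB$. This pair maximizes $\log|A|-d\log\|m\|$ among all ellipsoids in $C$. Fix a unit $x\in C$ and let $n=\|A^{-1}x\|$. By \eqref{eq:dual}, for $a\in C^*$,
\begin{equation}\label{eq:n}
0\le\ip ax\le n\|Aa\|\le n\ip am.
\end{equation}
For $s>0$ put $A_s=(A^2+2s\,xx^T/n)^{1/2}$. Then
\[\|A_sa\|^2\le\ip am^2+2s\ip ax\ip am\le\ip a{m+sx}^2,\]
so $m+sx+A_sB\subset C$. Since $|A_s|^2=(1+2sn)|A|^2$ and $\|m+sx\|\le1+s$, optimality gives $\frac12\log(1+2sn)\le d\log(1+s)$. Letting $s\to0$ yields $n\le d$, and \eqref{eq:n} gives \eqref{eq:margin}.

2. Let $C$ be generated by independent unit vectors $x_1,\dots,x_d$ within angle $\eps$ of a unit vector $u$. The dual basis $a_1,\dots,a_d$ lies in $C^*$, and $\ip{a_i}{x_i}=1$. Any unit $m\in C$ satisfies
\[1\ge\ip um=\sum_i\ip{a_i}m\ip u{x_i}\ge\cos\eps\sum_i\ip{a_i}m.\]
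So $\ip{a_i}m\le1/(d\cos\eps)$ for some $i$. Let $\eps\to0$.

3. Take $a_{1,2}=(\sin\eps,\pm\cos\eps,0)$ and $a_3=(0,0,1)$. The shortest vector with all three margins at least $1$ is $(1/\sin\eps,0,1)$, so $\ip{a_3}{\jp_\infty}\le\sin\eps$. On the other hand, $x=a_3$ is a unit vector of $C$ with $\ip{a_3}x=1$.

4. The pair $(m_\beta,A_\beta)=\sqrt\beta(\hat m,\hat A)$ minimizes $\frac1{2\beta}\|m\|^2+\phi(A)$ subject to $m+AB\subset C$, where $\phi(A)=\frac12\|A\|_F^2-\log|A|$. The function $\phi$ has compact sublevel sets and is minimized only at $I_d$. Let $m_\infty$ be the shortest vector with $m_\infty+B\subset C$. Comparison with $(m_\infty,I_d)$ gives $\|m_\beta\|\le\|m_\infty\|$ and $A_\beta\to I_d$. Every cluster point $m$ of $m_\beta$ thus satisfies $m+B\subset C$ and $\|m\|\le\|m_\infty\|$, so it equals $m_\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:over}]
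Let $V$ be the span of the $a_i$. Then $f$ depends only on the projection onto $V$, and $C\cap V$ is a proper cone in $V$. The marginal of $p$ on $V$ is rotation-invariant, with identity covariance and unbounded support. Under (LC) it is log-concave. Under (PT), its radial part is $U\|z\|$ with $U\in[0,1]$ independent of $\|z\|$. By dominated convergence, its tail is then asymptotic to $c_p\E[U^\nu]s^{-\nu}$. Appendix \ref{app:static} applies on $V$, and provides $S$, $(\hat m,\hat A)$ and $(\mu_R,\Sigma_R)$ there.

On the whole space, $\cL+\frac1{2R^2}\|\cdot\|_*^2$ is convex and invariant under the reflection across $V$. It may therefore be minimized over $\mu\in V$ and block-diagonal $\Sigma$, and its minimizer is $\theta_R=(\mu_R,\Sigma_R\oplus\sqrt\lambda R\,I_{V^\perp})$. Replace \eqref{eq:w} and $\omega$ by
\[w_k=\big(R_k\hat m,\ (1-\eps)S_k\hat A\oplus\sqrt\lambda R_kI_{V^\perp}\big),\qquad\omega=\big(\hat m,\ 0\oplus\sqrt\lambda I_{V^\perp}\big).\]
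Lemma \ref{lem:var} does not involve $C$. Lemma \ref{lem:noise} uses only that $\|w_n\|_*^2\le Kt_n$, that $\cF(w_n)\le K$, and that the matrix part of $w_n$ has least eigenvalue at least $S_n/K$. These still hold, as do $\theta_R/R\to\omega$ and \eqref{eq:wprop}. Appendix \ref{app:location} therefore gives $\mu^k/R_k\to\hat m$ a.s.

It remains to compute $\hat m$. On $V$, put $s_i=\|Aa_i\|$. Hadamard's inequality gives $|A|\,|\det(a_1,\dots,a_M)|\le\prod_is_i$. For any prescribed $s_i>0$, equality is attained by the $A$ with $\ip{a_i}{A^2a_j}=s_i^2\one_{\{i=j\}}$. So the minimization over $A$ separates into one problem for each $s_i$. By \eqref{eq:dual} or \eqref{eq:lewis},
\[\min_AJ(m,A)=\frac12\|m\|^2-\Big(1-\frac1\nu\Big)\sum_{i=1}^M\log\ip{a_i}m+\text{const},\]
with $1/\nu=0$ under (LC). Hence $\hat m/\|\hat m\|$ is the unique maximizer of the product of the margins among unit vectors of $C\cap V$. A component in $V^\perp$ adds to the norm without changing any margin, so it is also the maximizer among unit vectors of $C$.
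\end{proof}

\end{document}
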